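# Autocorrelation Without Lookahead: Pricing and Building Causal Input-Dependent Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution can adapt to its input by taking its filter from the input's autocorrelation. Arora et al. (2023) use such filters to improve associative recall in gated convolutions, but set them aside, partly because the filter sees the future. We ask what it costs to remove this lookahead exactly, by re-estimating the filter on every prefix. The answer is determined by the *readout*, the function that turns correlations into filter taps. On sequences of length $N$, a polynomial readout of degree $p$ takes $\tilde\Theta(N^{1-1/p})$ fixed causal filters. Every other continuous readout takes $\Theta(N)$, as do softmax and top-$t$. The lower bounds are unconditional and hold at every depth, while the constructions have constant depth. In token-by-token generation, the linear readout costs $O(N\log^2N)$ operations, the quadratic readout costs $\tilde\Theta(N^{3/2})$, and a continuous readout is subquadratic if and only if it is a polynomial. We also show what a higher degree buys: it finds an unknown interaction distance after $O(N^{1/p})$ queries.

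## 1 Introduction

Gated convolutions mix tokens with filters that are fixed after training. Arora et al. [1] trace most of their quality gap with attention to multi-query associative recall (MQAR), where the distance from a query to its key varies between inputs. One of their remedies reads these distances off the autocorrelation of the input and builds a filter with spikes at the top $t$ lags. They remark that such filters are hard to make causal, and turn to attention hybrids [1, §4.3].

There is a canonical causal version: at position $i$, use the autocorrelation of the tokens up to $i$. Consider

$$\text{A B C D E F G H}\quad\cdots\quad\underbrace{\text{C D E}}_{\text{three votes for one lag}}\ \to\ ?$$

Each repeated token votes for the lag of its earlier occurrence, and the readout converts the running tally into a filter. All $N$ taps can now change at every step, so the operator is no longer a convolution. Direct evaluation takes $N^2$ operations. We ask whether that cost is necessary.

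**The readout determines the price of causality.** With lookahead, every operator in Table 1 runs in $O(N\log N)$ time. Without it, they form an infinite hierarchy.

| Readout | Fixed causal filters | Causal circuit size |
|---|---|---|
| Linear | $O(\log N)$ | $O(N\log^2N)$ |
| Quadratic | $\tilde\Theta(N^{1/2})$ | $\tilde\Theta(N^{3/2})$ |
| Degree $p\ge3$ | $\tilde\Theta(N^{1-1/p})$ | $\Omega(N^{2-1/p})$ and $\tilde O(N^{2-2^{1-p}})$ |
| Non-polynomial, softmax, top-$t$ | $\Theta(N)$ | $\Omega(N^2)$ |

*Table 1: The cost of causal autocorrelation. Tildes hide logarithmic factors.*

**The price pays for faster recall.** A degree-$p$ readout finds an unknown distance after $O(N^{1/p})$ queries (Proposition 3.2). Any fixed-filter network that does so at logarithmic precision needs $\tilde\Omega(N^{1-1/p})$ filters (Theorem 4.4). The lower bound therefore survives approximation.

To our knowledge, no subquadratic exact algorithm and no superlinear lower bound was known for any nonlinear readout. Appendix A discusses the closest work, and Appendix B contains the proofs.

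## 2 Background and Preliminaries

**Notation.** Positions run from $0$ to $N-1$, and sequences vanish at negative indices. Implied constants may depend on the degree $p$, and $N$ is large.

**Causal networks.** A *causal network* acts on a collection of length-$N$ channels. Each layer convolves some channels with fixed filters, $(h*x)_i=\sum_{s=0}^ih_sx_{i-s}$, and appends the results. It then applies a map to the channels at each position, and this map may depend on the position. We write $F$ for the total number of filters.

The BaseConv layer of [1] is $(uW+b_1)\odot(h*u+b_2)$, with position-dependent biases. A causal BaseConv of width $d$ and depth $L$, with or without MLPs, has $F\le dL$.

**Causal circuits.** A *causal circuit* has gates of fan-in two, each with a time stamp. The inputs and the output at position $i$ have stamp $i$, and no wire leads to an earlier stamp. This models token-by-token generation with an unlimited cache and an input-independent access pattern.

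**Allowed operations.** The lower bounds allow arbitrary position-wise maps and gates, provided they are all continuous or all semialgebraic. The second option permits comparisons. The constructions in Section 5 use only polynomials.

## 3 Identifying the causal operator

### 3.1 Re-estimating the filter on every prefix

**Definition 3.1 (Causal autocorrelation).** For $q,k,v\in\mathbb R^N$ and a readout $\varphi:\mathbb R\to\mathbb R$, let

$$R_i(s)=\sum_{j\le i}q_jk_{j-s},\qquad \mathsf A_\varphi(q,k,v)_i=\sum_{s=0}^i\varphi\big(R_i(s)\big)\,v_{i-s}.$$

The *softmax* readout uses weights $\exp R_i(s)$, normalized over $0\le s\le i$. The *top-$t$* readout gives weight $1$ to the $t$ lags with the largest $R_i(s)$ and weight $0$ to the others. Ties are broken in a fixed order.

Replacing $R_i$ by $R_{N-1}$ gives the non-causal operator. Thus output $i$ of $\mathsf A_\varphi$ is the last output of the non-causal operator on the prefix ending at $i$.

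Arora et al. take $q=k$, correlate cyclically, and keep the $t$ shifted copies apart. We allow two streams as in [3, 4], correlate acyclically, and add the copies. The exact lower bounds persist when $q=k$ (Remark B.2).

### 3.2 What the operator recalls

Consider an MQAR instance with distinct keys $K_b$ and values $V_b\in\{\pm1\}$ at positions $b<n$. Some later positions $j$ carry a query $K_{j-s_j}$, where $s_j$ is the interaction distance. Each key is queried at most once.

Give every token $a$ independent uniform signs $\varepsilon(a),\eta_1(a),\dots,\eta_d(a)$, where $d\le n$. Set

$$k_b=\varepsilon(K_b),\qquad q_j=\varepsilon(K_{j-s_j}),\qquad v^l_b=\eta_l(K_b)V_b,$$

with zeros elsewhere. Answer the query at position $i$ with the sign of

$$\sum_{l=1}^d\eta_l(K_{i-s_i})\,\mathsf A_{x^p}(q,k,v^l)_i .$$

**Proposition 3.2 (Recall).** Suppose $w$ queries occur at positions up to $i$, and $\mu_s$ of them have distance $s$. The answer at $i$ is wrong with probability

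$$O\!\left(\frac{\sum_{s\ne s_i}\mu_s^{2p}+nw^p}{d\,\mu_{s_i}^{2p}}\right).$$

For a single distance, $d=1$ and $w=O(n^{1/p})$ give error at most $1/10$. For $t$ equally used distances, $d=O(t)$ and $w\ge t^2n^{1/p}$ suffice. Neither bound involves the vocabulary size.

## 4 Explaining the price of causality

A window of $w$ positions receives only $Fw$ numbers from its past, and they are fixed before the window's queries arrive. With a degree-$p$ readout, the last output is a degree-$p$ polynomial in those queries, with about $w^p$ coefficients. We show that at $w\approx N^{1/p}$, these coefficients contain $\Omega(N)$ independent linear forms in the earlier values.

**Theorem 4.1 (Polynomial readouts).** Let $\varphi$ be a polynomial of degree $p\ge1$. Every causal network for $\mathsf A_\varphi$ has $\Omega(N^{1-1/p})$ filters, and every causal circuit has $\Omega(N^{2-1/p})$ gates. This holds even for $q,k\in\{0,\pm1\}^N$.

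For the remaining readouts, a window of two positions is enough.

**Theorem 4.2 (Other readouts).** Let the readout be continuous and non-polynomial, or softmax, or top-$t$ with $1\le t\le N/4$. Then $\Theta(N)$ filters are necessary and sufficient, and every causal circuit has $\Omega(N^2)$ gates.

During training an algorithm sees the whole sequence, so it need not be a causal circuit. For top-1 this is unlikely to help. The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^g$ contain an orthogonal pair, one from each list [13].

**Proposition 4.3 (Training time).** Let $R_i$ be the sum of two running correlations. If all top-1 outputs can be computed in time $O(N^{2-\epsilon})$ on integers of $O(\log N)$ bits, where $0<\epsilon<1$, then Orthogonal Vectors can be solved in time $O((ng)^{2-\epsilon})$.

Finally, Theorem 4.1 does not depend on exact simulation. A network has *precision $P$* if its filter taps and filter inputs are $P$-bit fixed-point numbers, with sums accumulated exactly.

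**Theorem 4.4 (Approximation).** Let $n=\lfloor N/2\rfloor$ and $w\le n/2$. Consider single-distance instances with $w$ consecutive queries, embedded as in Section 3.2. If a causal network of precision $P$ answers the last query of every such instance with probability at least $2/3$, then

$$Fw(P+\log N)=\Omega(N).$$

In particular, let $p\ge2$. A network that matches the sign of $\mathsf A_{x^p}$ with probability $9/10$ on each single-distance instance has $F=\Omega\big(N^{1-1/p}/(P+\log N)\big)$.

## 5 Closing the gap

The circuit simulation of [1] uses non-causal shifts, so the matching constructions have to be direct. We begin with the linear readout, which serves as a subroutine.

**Theorem 5.1 (Linear readout).** For $\varphi(x)=x$, the operator $\mathsf A_\varphi$ is computed exactly by a causal BaseConv with $O(1)$ layers and width $O(\log N)$. It is also computed by a causal circuit of size $O(N\log^2N)$.

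For higher degrees, we freeze the correlation once every $B$ positions and expand the effect of the recent queries until only linear readouts remain. This leaves $O(B^{p-1})$ linear terms and $O(B^{p-2})$ frozen terms. The $B$ positions of a block evaluate all the frozen terms together, each reading a $1/B$ share of the prefix. The total is $O(B^{p-1}\log N+N/B)$ filters.

**Theorem 5.2 (Polynomial readouts).** Let $\varphi$ be a polynomial of degree $p\ge2$. Then $\mathsf A_\varphi$ is computed exactly by

1. a causal network with $O(1)$ layers, polynomial position-wise maps, and $O\big(N^{1-1/p}(\log N)^{1/p}\big)$ filters;
2. a causal circuit of size $O\big(N^{2-2^{1-p}}\log^2N\big)$.

## 6 Discussion and Conclusion

Causality is expensive for the filters of [1] because of the top-$t$ step. Autocorrelation itself can be made causal at logarithmic overhead, and polynomial readouts interpolate between the two. Degree $p$ finds a distance in $O(N^{1/p})$ queries and is worth $\tilde\Theta(N^{1-1/p})$ fixed filters. By Theorem 4.4, no network of logarithmic precision improves this product beyond logarithmic factors.

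Two gaps remain. The filter bounds differ by a factor of $(\log N)^{1/p}$, and the circuit exponent is undetermined for $p\ge3$. The constructions assume exact arithmetic, and we have not trained models with them.

# Appendix

## A Extended Related Work

**Correlation filters.** Autoformer [3] applies top-$t$ selection and softmax to a query–key correlation. Orchid [4] also derives its filter from a correlation. Both use the whole sequence. Raising scores to a power to suppress interference, as in Proposition 3.2, is the idea behind dense associative memories [15].

**Online convolution.** Relaxed multiplication [6] convolves two streams online in $O(N\log^2N)$ operations. Oncescu et al. [5] apply it to data-dependent filters and describe the design of a good causal architecture of this kind as open. In their setting, each tap is revealed once and then stays fixed.

Filters in which every tap changes arise in adaptive filtering. Block-exact algorithms [7] freeze the filter for a block and correct the output using short-lag correlations. Theorem 5.1 combines that idea with the dyadic scales of [6] and Bluestein's chirp transform [8]. Our main contribution is the treatment of nonlinear readouts.

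**Lower bounds.** Arora et al. [1, 2] bound the state size of recurrences and the depth of BaseConv. The state bounds do not constrain long filters, which retain the whole history. Lemma B.1 instead counts what enters a window, in the spirit of the information-transfer method [9, 10]. Proposition 4.3 follows the pattern of hardness proofs for attention [14].

## B Details of the Analysis

### B.1 The window bound

**Lemma B.1.** Let $I=[T,T+w)$ be a window. Fix all inputs before $T$ except for a vector $v$ of values. Suppose that, for some family of inputs in $I$, the last output in $I$ is a linear form in $v$, and that these forms span a space of dimension $\Lambda$. Then a causal network has $Fw\ge\Lambda$, and a causal circuit has at least $\Lambda/2$ gates stamped in $I$.

*Proof.* For each filter $h$ with input channel $x$, and each $i\in I$, record $\sum_{j<T}h_{i-j}x_j$. This is a message $\Gamma(v)\in\mathbb R^{Fw}$ that does not depend on the inputs in $I$. By induction on layers, the message and the inputs in $I$ determine every channel on $I$.

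For a circuit with $g$ gates stamped in $I$, let $\Gamma(v)$ list the at most $2g$ earlier values that these gates read.

In both cases $\Gamma(v)$ determines all the linear forms, so $\Gamma$ is injective on a subspace of dimension $\Lambda$. A continuous or semialgebraic injection $\mathbb R^\Lambda\to\mathbb R^m$ requires $m\ge\Lambda$, by invariance of domain or of semialgebraic dimension. ∎

For the next two proofs, let $n=\lfloor N/4\rfloor$. Support $k$ and $v$ in $[0,2n)$, and support $q$ in a window $I\subseteq[2n,N)$ of length $w\le n$ with last position $i$. Write

$$x=(q_i,\dots,q_{i-w+1}),\qquad \kappa_b=(k_b,\dots,k_{b-w+1}).$$

Then

$$R_i(i-b)=\langle x,\kappa_b\rangle,\qquad \mathsf A_\varphi(q,k,v)_i=\sum_b\varphi(\langle x,\kappa_b\rangle)\,v_b.\tag{1}$$

There are at least $n/w$ disjoint choices of $I$. If the outputs span dimension $\Lambda$ as $x$ varies, Lemma B.1 gives

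$$F\ge\Lambda/w,\qquad\text{circuit size}\ \ge\ n\Lambda/(2w).\tag{2}$$

### B.2 Proof of Theorem 4.1

Let $w$ be the least integer with $K:=\binom wp\ge n$. Then $w=O(n^{1/p})$ and $w\le n$. Support $v$ in $[n,2n)$, let $x$ range over $\{\pm1\}^w$, and let $k_0,\dots,k_{2n-1}$ be signs.

Let $a$ be the leading coefficient of $\varphi$. For each $p$-element set $S\subseteq[0,w)$,

$$\mathbb E_x\Big[\varphi(\langle x,\kappa_b\rangle)\prod_{r\in S}x_r\Big]=a\,p!\,M_{b,S},\qquad M_{b,S}:=\prod_{r\in S}k_{b-r}.$$

Hence $\Lambda$ is at least the rank of the $n\times K$ matrix $M$.

Choose $k$ uniformly at random and put $G=MM^\top$. Its diagonal entries equal $K$. For $b\ne b'$,

$$G_{bb'}=\sum_S\prod_{r\in S}\xi_r,\qquad \xi_r=k_{b-r}k_{b'-r}.$$

The pairs $\{b-r,b'-r\}$ are distinct and share the same nonzero difference, so they form a forest. The $\xi_r$ are therefore independent uniform signs, and $\mathbb E\,G_{bb'}^2=K$. Some choice of $k$ thus has $\|G\|_F^2\le nK^2+n^2K\le2nK^2$. By Cauchy–Schwarz on the eigenvalues of $G$,

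$$\operatorname{rank}M\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac n2 .$$

Now apply (2). ∎

### B.3 Proof of Theorem 4.2

With $3N$ shifts, each position sees its whole prefix, which gives the upper bound. For the lower bounds we take $w=2$, show $\Lambda\ge n$, and apply (2).

*Non-polynomial readouts.* If $\varphi$ is continuous and not a polynomial, the functions $z\mapsto\varphi(\alpha z+\beta)$ span a dense subspace of $C[0,1]$ [11]. Choose $n$ linearly independent ones, with parameters $(\alpha_l,\beta_l)$ for $l<n$. Set $k_{2l+1}=\alpha_l$ and $k_{2l}=\beta_l$, support $v$ on the odd positions, and take $x=(z,1)$. The forms $\sum_l\varphi(\alpha_lz+\beta_l)v_{2l+1}$ span dimension $n$.

*Softmax.* Take $\varphi=\exp$ above. Normalization multiplies each form by a positive number independent of $v$.

*Top-$t$.* Let $\theta=\pi/(2n)$ and $k_b=\sin((b+1)\theta)$ for $0\le b<2n$. Then $\kappa_b=(\sin((b+1)\theta),\sin(b\theta))$ for $b<2n$, and $\kappa_b=0$ afterwards. For real $c$, the choice

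$$x=\frac{(\cos c\theta,\ -\cos(c+1)\theta)}{\sin\theta}\tag{3}$$

gives $\langle x,\kappa_b\rangle=\cos((b-c)\theta)$ for $b<2n$.

Let $c$ be the midpoint of an interval $J\subseteq[0,2n)$ of $t$ positions. The scores on $J$ are positive and strictly exceed all others, so the output is $\sum_{b\in J}v_b$. These $2n-t+1\ge n$ forms are linearly independent. ∎

**Remark B.2 (One stream).** The bounds also hold when both streams equal a single sequence $u$. Take $n=\lfloor N/8\rfloor$, place the windows in $[4n,N)$, and let $u=k+q$. The new key–key and query–query terms affect only lags below $2n$, whereas $v_{i-s}\ne0$ forces $s>2n$. The output in (1) is therefore unchanged.

For top-$t$ with $2\le t\le N/16$, use $u=\delta k+q/\delta$ with $\delta$ small, and intervals $J\subseteq[0,n-1)$ of length $t-1$. Lag $0$ is selected and contributes $v_i=0$. Lag $1$ has a negative score, because the entries of (3) have opposite signs. The other short lags score $O(\delta^2)$, so the remaining selected lags are those of $J$. This gives $n-t+1=\Omega(N)$ independent forms.

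### B.4 Proof of Proposition 4.3

Let the lists be $a_1,\dots,a_n$ and $a'_1,\dots,a'_n$. Put $H=g+1$ and $N=2nH$. Fill the first half of $k$ with the length-$H$ words $(a'_l,H)$ and the second half of $q$ with the words $(-a_l,H)$. The other entries are zero. Let $v_b=b$.

For the second pair of streams, take $-q$ and $k$, both delayed by $H$. Their correlation at time $i$ is the negative of the first pair's correlation at time $i-H$. The total score of lag $i-b$ is therefore $\sum_{r<H}q_{i-r}k_{b-r}$.

Let $i$ be the end of the word of $a_l$. If $b$ is the end of the word of $a'_{l'}$, the score is $H^2-\langle a_l,a'_{l'}\rangle>H$. Otherwise it is at most $H$. Output $i$ thus identifies a vector $a'_{l'}$ minimizing the inner product with $a_l$. Checking these $n$ pairs decides the instance. ∎

### B.5 Recall

**Proof of Proposition 3.2.** Write $R_i(s)=\mu_s+Z_s$. Here $Z_s$ sums $k_{j-s_j}k_{j-s}$ over the queries $j\le i$ with $s_j\ne s$ and $0\le j-s<n$.

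The pairs $\{j-s_j,j-s\}$ form a loopless multigraph of maximum degree two, which splits into three matchings. Within a matching, the products are independent signs. Khintchine's and Minkowski's inequalities give $\mathbb EZ_s^{2p}=O(w^p)$.

Put $\mu=\mu_{s_i}$ and $b=i-s_i$. The statistic equals $dR_i(s_i)^pV_b+X$, where

$$X=\sum_{l\le d}\ \sum_{b'<n,\ b'\ne b}R_i(i-b')^p\,\eta_l(K_b)\eta_l(K_{b'})V_{b'}.$$

The products of $\eta$'s are orthonormal and independent of $R_i$. Hence

$$\mathbb EX^2=O\Big(d\sum_{s\ne s_i}\mu_s^{2p}+dnw^p\Big).$$

An error requires $|Z_{s_i}|>\mu/2$ or $|X|\ge d(\mu/2)^p$. By Markov's inequality, the second event obeys the claimed bound. The first has probability $O(w^p/\mu^{2p})$, which also obeys it because $d\le n$. ∎

**Proof of Theorem 4.4.** In the index problem, Alice holds $m$ bits and Bob must output one of his choice. A one-way public-coin protocol with success probability $2/3$ needs $\Omega(m)$ bits [12].

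Fix the keys and use the embedding as public randomness. Alice holds $V$. Bob holds $b\in[w-1,n)$ and fills the window $[n,n+w)$ with the queries $K_{b-w+1},\dots,K_b$. Alice sends the $Fw$ sums from Lemma B.1, each of $O(P+\log N)$ bits. Bob evaluates the network on the window and obtains $V_b$. This proves the first claim.

For the second, take $d=1$ and choose $w=O(n^{1/p})$ so that Proposition 3.2 gives error at most $1/10$. Gating the network's last output by $\eta_1(K_b)$ then gives error at most $1/5$. ∎

### B.6 Primitives

Fix a block size $B$, and let block $m$ be $[mB,(m+1)B)$. Consider a vector $x$ indexed by an integer interval. Block $m$ *holds* $x$ if each entry $x_a$ sits, in a predetermined channel, at the position of the block congruent to $a$ modulo $B$.

Shifts by multiples of $B$ let a block hold the last $D$ blocks of any channel, using $D$ filters. They also delay held vectors. Restricting a held vector to a subinterval is a position-wise operation. Every construction below runs on all blocks at once.

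**Lemma B.3 (Exchange).** Suppose each position of a block has $E$ numbers for each position of the next block. Then $2BE$ filters deliver them.

*Proof.* Use $E$ channels for each shift $1,\dots,2B-1$. Offset $u$ writes its message for offset $u'$ on the channels with shift $B+u'-u$. ∎

Define the correlation $(x\star x')_c=\sum_ax_ax'_{a-c}$.

**Lemma B.4 (Block product).** Suppose each block $m$ holds two real vectors $x,x'$ of length at most $BD$. With $O(D)$ filters and $O(1)$ layers, block $m+2$ can hold their full convolution $x*x'$, or their correlation $x\star x'$.

*Proof.* Let $M=2BD$. Reducing indices modulo $M$ causes no collisions in either product and preserves residues modulo $B$. It therefore suffices to use an $M$-point Fourier transform.

Put $\omega=\exp(2\pi\sqrt{-1}/M)$ and $\zeta=\omega^{2D}$. For $0\le\gamma<2D$ and $0\le\beta<B$,

$$\hat x(\gamma+2D\beta)=\sum_{u<B}\zeta^{u\beta}z_\gamma(u),\qquad z_\gamma(u)=\sum_{a\equiv u\ (B)}\omega^{a\gamma}x_a .$$

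Offset $u$ computes $z_\gamma(u)$ by itself. With $\chi(u)=\exp(\pi\sqrt{-1}\,u^2/B)$, we have

$$\zeta^{u\beta}=\chi(u)\chi(\beta)/\chi(\beta-u).$$

Multiply $z_\gamma(u)$ by $\chi(u)$, and apply the filter with $h_{B+\delta}=1/\chi(\delta)$ for $|\delta|<B$ and zeros elsewhere. Multiplying by $\chi(\beta)$ at offset $\beta$ of block $m+1$ gives $\hat x(\gamma+2D\beta)$. The filter is supported on $[1,2B)$, so giving even and odd blocks separate channels prevents interference.

Next form $\hat x\hat x'$ or $\hat x\overline{\hat x'}$ position-wise. Invert the transform with the conjugate steps in reverse order, which takes one more block. Each complex filter costs four real ones. ∎

With two-sided filters and $B=N$, the same transform works in place. So the non-causal version of any $\mathsf A_\varphi$ needs only $O(1)$ two-sided filters.

### B.7 Proof of Theorem 5.1

**Decomposition.** For $\tau\le i+1$, define

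$$Y_i^\tau=\sum_{j<\tau}\sum_{b<\tau}q_jv_bk_{j+b-i},\qquad C^x_\sigma(r)=\sum_{a<\sigma}x_ak_{a-r}.$$

The desired output is $Y_i^{i+1}$. For $\sigma\le\tau$ and $J=[\sigma,\tau)$, splitting the double sum gives

$$Y_i^\tau-Y_i^\sigma=\sum_{j,b\in J}q_jv_bk_{j+b-i}+\sum_{j\in J}q_jC_\sigma^v(i-j)+\sum_{b\in J}v_bC_\sigma^q(i-b).\tag{4}$$

Let $\tau_B(i)=B(\lfloor i/B\rfloor-3)$. This is negative once $B\ge N$, so

$$Y_i^{i+1}=\big(Y_i^{i+1}-Y_i^{i-3}\big)+\sum_{B=1,2,4,\dots;\ B<N}\big(Y_i^{\tau_B(i)}-Y_i^{\tau_{2B}(i)}\big).$$

By (4), the first term uses only the last seven positions and delayed prefix sums of $q_ak_{a-r}$ and $v_ak_{a-r}$ for $r\le3$. It costs $O(1)$ filters.

**One scale.** Fix $B$ and let $i$ lie in block $m$. Then $\tau=\tau_B(i)=(m-3)B$, and $\sigma=\tau_{2B}(i)$ is $(m-6)B$ or $(m-7)B$. Both are constant on the block, and $i-\sigma<8B$. The right side of (4) is therefore entry $i$ of

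$$(q|_J*v|_J)\star k|_{[\sigma-8B,\tau)}\ +\ q|_J*C_\sigma^v|_{[0,8B)}\ +\ v|_J*C^q_\sigma|_{[0,8B)}.\tag{5}$$

Block $m-4$ can hold these segments of $q$, $k$ and $v$ using $O(1)$ shifts.

To obtain $C^x_\sigma$, correlate $x$ on each block $m'$ with $k$ on blocks $m'-8,\dots,m'$, and keep the lags in $[0,8B)$. By Lemma B.4, block $m'+2$ holds the result. The filter with ones at the multiples of $B$ accumulates these results, so block $m'+2$ holds $C^x_{(m'+1)B}$. Hence block $m-5$ or $m-6$ holds $C^x_\sigma$, and we delay it to block $m-4$.

Expression (5) takes two successive applications of Lemma B.4 with $D=O(1)$. It is therefore held by block $m$, as required.

**Cost.** Each scale uses $O(1)$ filters and layers, and the scales run in parallel. Apart from convolutions, the steps are linear combinations of channels, multiplications by position-dependent constants, and products of two channels. Each takes one BaseConv layer, which can pass the other channels through. The width is $O(\log N)$.

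For the circuit, evaluate the same products by FFT, in $O(B\log 2B)$ operations per block. Summing over blocks and scales gives $O(N\log^2N)$. ∎

### B.8 Proof of Theorem 5.2

Fix $B\le\sqrt N$, and let $D=\lceil N/B\rceil\ge B$. For $i$ in block $m$, put $\tau=(m-3)B$, so that $i-\tau<4B$. For a polynomial $\psi$ and a sequence $z$, define the *delayed* and *frozen* terms

$$U[\psi,\rho,z]_i=\sum_{s\ge0}\psi(R_{i-\rho}(s))\,z_{i-s},\qquad \Phi[\psi,z]_i=\sum_{s\ge0}\psi(R_{\tau-1}(s))\,z_{i-s}.$$

The desired output is $U[\varphi,0,v]$.

**Expansion.** Since $R_j(s)=R_{j-1}(s)+q_jk_{j-s}$, Taylor's formula gives

$$\psi(R_j(s))-\psi(R_{j-1}(s))=\sum_{e=1}^{\deg\psi}\frac{\psi^{(e)}(R_{j-1}(s))}{e!}\,q_j^ek_{j-s}^e .$$

Multiply by $z_{i-s}$, and sum over $s$ and over $\tau\le j\le i-\rho$. For $0\le\rho\le i-\tau+1$, this yields

$$U[\psi,\rho,z]_i=\Phi[\psi,z]_i+\sum_{r=\rho}^{i-\tau}\sum_{e=1}^{\deg\psi}q_{i-r}^e\,U\big[\psi^{(e)}/e!,\ r+1,\ z^{r,e}\big]_i,\tag{6}$$

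where $z^{r,e}_b=z_bk_{b-r}^e$. The new delays again satisfy $r+1\le i-\tau+1$.

Starting from $U[\varphi,0,v]$, apply (6) to every delayed term of degree at least two. Include all $r<4B$, with coefficient zero outside the stated range, so that the list of terms does not depend on $i$. Each application creates $O(B)$ terms of lower degree. We end with

- $O(B^{p-2})$ frozen terms, and
- $O(B^{p-1})$ delayed terms of degree at most one.

Each coefficient is zero or a monomial in the last $4B$ entries of $q$. Each $z_b$ is $v_b$ times a monomial in $k_b,\dots,k_{b-4B+1}$. All of them can be formed after $O(B)$ shifts.

**Delayed terms.** Delaying both $q$ and $k$ by $\rho$ turns $R_i$ into $R_{i-\rho}$. A delayed term of degree at most one is therefore a linear combination of an instance of Theorem 5.1 and a prefix sum of $z$. Together these terms cost $O(B^{p-1}\log N)$ filters.

**Frozen terms, near part.** Split each frozen sum according to whether $b=i-s$ is at least $\tau$. If it is, then $s<4B$. Prefix sums of $q_jk_{j-s}$ supply $R_i(s)$ for these lags. From them and the last $8B$ inputs, position $i$ recovers $R_{\tau-1}(s)$ and every $z_{i-s}$. All near parts together cost $O(B)$ filters.

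**Frozen terms, far part.** The part with $b<\tau$ vanishes if $\tau\le0$. Otherwise we compute it in four steps.

1. Block $m-4$ holds the prefixes of $q$, $k$ and $v$ before $\tau$. This takes $O(D)$ shifts.

2. By Lemma B.4, block $m-2$ holds $R_{\tau-1}$, along with delayed copies of the prefixes. This takes $O(D)$ filters.

3. Assign the interval $J_u=[uD,(u+1)D)\cap[0,\tau)$ to offset $u$ of block $m-1$. Send it $v$ on $J_u$, and $k$ on $J_u$ and the preceding $4B$ positions. Also send it $R_{\tau-1}(i-b)$ for all $b\in J_u$ and all $i$ in block $m$. These are three intervals of length $O(D)$, so each position of block $m-2$ holds $O(D/B)$ of their entries. Lemma B.3 delivers them with $O(D)$ filters.

4. For each frozen term and each $i$ in block $m$, offset $u$ computes $\sum_{b\in J_u}\psi(R_{\tau-1}(i-b))z_b$ and sends it to position $i$. Lemma B.3 does this with $O(B\cdot B^{p-2})$ filters. The $J_u$ partition $[0,\tau)$, so position $i$ obtains each far part by summing over $u$.

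**Filter count.** All terms run in parallel, so the depth is constant and $F=O(B^{p-1}\log N+N/B)$. Taking $B=\lfloor(N/\log N)^{1/p}\rfloor$ proves part 1.

**Circuit size.** Let $T_p$ bound the circuit size for readouts of degree at most $p$. Theorem 5.1 gives $T_1=O(N\log^2N)$. Apply (6) once. The $O(B)$ delayed terms cost $O(BT_{p-1})$.

There is one frozen term. Its near part costs $O(B)$ per position, by maintaining $R_j(s)$ for $s<4B$. Its far part costs $O(N\log N)$ per block: one FFT product computes $R_{\tau-1}$, and a second convolves $\varphi(R_{\tau-1})$ with the prefix of $v$. Hence

$$T_p=O\big(BT_{p-1}+N^2\log N/B\big).$$

Taking $B=\lfloor N^{2^{1-p}}\rfloor$ and inducting on $p$ gives $T_p=O(N^{2-2^{1-p}}\log^2N)$. ∎
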